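# Critically Damped NAIS-Nets with Small Margin Can Oscillate $2^{\Omega(n^2)}$ Times at Width $n$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies oscillation in NAIS-Net, a weight-tied residual architecture whose fully connected reprojection is meant to make every block *critically damped*. In a linear block with such weights and width $n$, a neuron reverses direction at most $n-1$ times. For both ReLU and $\tanh$ units, we construct a block of width $n$ that the reprojection accepts, and an input on which one pre-activation changes sign $2^{\Omega(n^2)}$ times. The example works for every step $h\le1$, provided that the stability margin $\epsilon$ is sufficiently small in terms of $n$. Sign changes are counted regardless of their amplitude. Their number far exceeds both the $2^n$ available activation patterns and the singly exponential transients known for symmetric networks. The same lower bound holds for the gradient flow of a strongly convex sum of $n$ squared hinges with condition number arbitrarily close to one.

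## 1 Introduction

A residual block with shared weights is a dynamical system, and its layers are the successive states of one trajectory. Stability theory describes where this trajectory ends. A network of finite or adaptive depth reads out its state along the way, so the shape of the transient matters too.

NAIS-Net, introduced by Ciccone et al. [1], addresses both issues through a constraint on the weights. Its fully connected reprojection makes the state matrix symmetric, with eigenvalues in $(-1,0)$. The interval $(-2,0)$ would be enough for stability. The smaller one is chosen so that the Jacobian has only positive eigenvalues, and [1] concludes that trajectories are critically damped and do not oscillate. The supporting analysis concerns a single neuron. For wider ReLU blocks, the supplement of [1] observes that an inactive neuron may become active again, without estimating how often.

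Some reversals occur even in linear systems, so the substantive question is *how many* the constraint permits. Two guesses are natural. Linear theory suggests a number proportional to the width. Alternatively, a symmetric block descends an energy, and one might expect it to visit each activation pattern only a few times. This would give $2^{O(n)}$.

This paper shows that both guesses fail. In section 3, we state a lower bound of $2^{\Omega(n^2)}$ sign changes for ReLU and $\tanh$ blocks with sufficiently small margin. Consequently, the claim of critical damping cannot be repaired by any bound of the form $2^{o(n^2)}$ that holds for all accepted weights.

In section 4, we give the construction. It is a chain of planar rotors, each of which makes exponentially many laps during one lap of its predecessor. One such multiplication uses a circuit with $\Theta(n)$ gates. The main idea is that $\Theta(n)$ rotors can *share a single copy* of this circuit, even though symmetry makes every interaction reciprocal. Complete proofs are in the supplementary material.

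The next section places the result among earlier bounds on transients.

## 2 Background and Related Work

Without symmetry, a few ReLU neurons can oscillate forever. There are three-neuron linear-threshold networks with a totally Hurwitz matrix and an attracting periodic orbit [2], and iterated ReLU networks of width four are Turing complete [3]. Symmetric networks have a Lyapunov function, and the interest shifts to their transients.

Haken and Luby [4] showed that steepest descent in a symmetric binary network can take exponentially many steps. The closest work to ours is that of Šíma and Orponen [5], who simulate a binary counter in a continuous-time symmetric Hopfield network of linear size. These constructions give $2^{\Omega(n)}$ state changes. We borrow from them the use of geometrically decreasing weights to make a symmetric interaction act in one direction.

Exponential examples are also known for the regularization paths of support vector machines [6] and of the Lasso. For the Lasso, Mairal and Yu [7] found the exact worst case, $(3^n+1)/2$ segments. In binary descent and on the Lasso path a pattern never recurs, so the count cannot exceed a single exponential. We know of no earlier superexponential lower bound for symmetric networks with a fixed activation, or for gradient flows of $n$ squared hinges.

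Other properties of descent trajectories have been studied in detail. Gupta et al. [8] bound their length, which does not control the number of small oscillations. A gradient trajectory of a general convex function can spiral infinitely often [9], but that example is not given by a finite network. Continuous conewise linear systems, which include our ReLU flows, switch finitely often on each bounded time interval [10].

Our proof uses three further known tools: the iterated tent map from depth separation [11], the implicit Lagrangian of Mangasarian and Solodov [12], and Tikhonov's elimination of fast variables [13]. We prove the properties that we need.

## 3 Oscillations of Certified Blocks

**Fully Connected Block.** The block of [1] is

$$x(k+1)=x(k)+h\,\sigma(z(k)),\qquad z(k)=Ax(k)+Bu+b,\qquad x(0)=0, \tag{1}$$

where $x(k)\in\mathbb R^n$, the input $u$ is constant, and $\sigma$ acts element-wise. We write $t_+=\max(t,0)$ for the ReLU and $|\cdot|$ for the Euclidean norm.

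**Definition 1.** (Certified block) The block is *certified*, with margin $\epsilon\in(0,1/2)$, if $0<h\le1$ and

$$A=-R^TR-\epsilon I,\qquad \|R^TR\|_F\le1-2\epsilon .$$

These are the weights that Algorithm 1 of [1] leaves unchanged.

**Definition 2.** (Sign changes) A real sequence or function has *at least $N$ sign changes* if it takes non-zero values of alternating sign at $N+1$ increasing times.

For $\tanh$, a sign change of $z_i$ reverses the motion of neuron $i$. For ReLU, it switches the neuron on or off.

**Oscillation Analysis.** The two guesses in the introduction are correct for two close relatives of Eq. (1).

**Proposition 1.** (Linear and implicit blocks)

1. In a certified block with $\sigma$ replaced by the identity, each $z_i$ has at most $n-1$ sign changes.
2. Let $Q\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, and let $z(t)$, $t\ge0$, be a continuous solution of $z(t)+tQz(t)_+=z(0)$. Then each $z_i$ has at most $(n-1)2^n$ sign changes.

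With $Q=-A$, the second path is the result of one implicit ReLU step of length $t$. The unrolled block behaves very differently.

**Theorem 1.** (Superexponential oscillation) There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and $\sigma\in\{\mathrm{ReLU},\tanh\}$, there exist $R\in\mathbb R^{n\times n}$, $u\in\mathbb R^n$ and $\epsilon_0>0$ such that, for all $h\in(0,1]$ and $\epsilon\in(0,\epsilon_0]$:

- The block with $A=-R^TR-\epsilon I$, $B=I$ and $b=0$ is certified.
- On input $u$, the sequence $z_1(k)$ has at least $2^{cn^2}$ sign changes.

In particular, the ReLU block enters some activation pattern at least $2^{cn^2-n}$ times. For fixed $h$ and $\epsilon$, the count rests on finitely many strict inequalities, so it persists on an open set of weights and inputs. We do not estimate $\epsilon_0$, and we give no lower bound on the amplitude of the oscillations.

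The theorem comes from a statement about convex optimization.

**Theorem 2.** (Convex gradient flows) For every $n\ge n_0$ and $\eta>0$, there are $d\le n$ and $a_1,\dots,a_n\in\mathbb R^d$ such that

$$f(w)=\frac12\sum_{i=1}^n(a_i^Tw)_+^2 \tag{2}$$

is strongly convex with condition number at most $1+\eta$, and $a_1^Tw(t)$ has at least $2^{cn^2}$ sign changes along some solution of $\dot w=-\nabla f(w)$.

Proposition 1, applied to the Gram matrix of the $a_i$, covers the path of minimizers of $f(w)+|w-w(0)|^2/(2t)$. Thus a gradient flow can switch superexponentially more often than the regularization path of the same loss.

## 4 Implementation

We first build the oscillation in a non-convex energy. We then remove the non-convexity, change the activation and discretize time, at the cost of a constant factor in size.

A *hinge function* on $\mathbb R^D$ is a polynomial of degree at most two plus a sum $\sum_{i=1}^Hc_i(\ell_i)_+^2$, where the $\ell_i$ are affine and the $c_i$ may have either sign. Its *size* is $D+H$, and its gradient is globally Lipschitz. A *weighted gradient flow* of $E$ is a solution of $M\dot\xi=-\nabla E(\xi)$, where $M$ is a positive diagonal matrix of time constants.

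**Theorem 3.** (Rotor chain) For all integers $J\ge1$ and $m\ge4$, there is a hinge function of size $O(J+m)$ with a weighted gradient flow in which one coordinate has at least $2^{(m-3)J}$ sign changes.

**Rotors.** For $j=0,\dots,J$, rotor $j$ is a point

$$y_j=(p_j,q_j)=r_j(\cos\theta_j,\sin\theta_j)$$

in the annulus $\mathcal A=\{0.99\le r\le1.01\}$. Fix a smooth $2\pi$-periodic function $W$ with $W'=-1$ outside the arc $(0.1,0.5)$, and set

$$\kappa=30\,(2\max|W'|+1),\qquad V_0=50(4\kappa+1)(r-1)^2+W(\theta).$$

Under $V_0$, a rotor moves counterclockwise until it meets the uphill part of that arc. Fix a hinge function $V$ on $\mathbb R^2$ with

$$|\nabla V-\nabla V_0|\le\tfrac1{10}\quad\text{on }\mathcal A. \tag{3}$$

It exists by section A.1, and its size is an absolute constant.

**Shared piston.** A single signal $P$, the *piston*, pushes the rotors over their hills. Define

$$g_J=q_J,\qquad g_{j-1}=\max\big\{\min(g_j,-4p_j),\ \min(q_{j-1},4p_j)\big\},\quad j=J,\dots,1, \tag{4}$$

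$$P(y)=Z(g_0),\qquad Z=\text{the $m$-fold iterate of } t\mapsto\min(1+2t,\,1-2t). \tag{5}$$

The function $Z$ is $2^m$-Lipschitz and is at most $1$. It equals $(-1)^{l+1}$ at the point $-1+l\,2^{1-m}$, for $l=0,\dots,2^m$.

Roughly, Eq. (4) finds the first rotor on the right side of its circle and passes the height of the preceding rotor to $Z$. The energy is

$$\Phi(y,P)=\sum_{j=0}^J\Gamma^{-j}V(y_j)+\frac\kappa2\sum_{j=1}^J\Gamma^{-j}(P+2p_j-2)_+^2, \tag{6}$$

where $\Gamma$ is a large constant multiple of $2^m$. Rotor $j$ has time constant $\Gamma^{-2j}$, so later rotors are both weaker and faster. A rotor feels the piston only on the right side of its circle. While it is there, the piston depends only on earlier rotors. This keeps the large force of an early rotor from reaching a later one through the shared circuit.

**Gates.** Since $\max(\alpha,\beta)=-\min(-\alpha,-\beta)$, Eqs. (4) and (5) form a *circuit* with $G=3J+m$ gates

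$$v_i=\min(\alpha_i,\beta_i),\qquad \alpha_i,\beta_i\text{ affine in }(y,v_1,\dots,v_{i-1}).$$

Write $\hat v(y)$ for the gate values, so that $P=\hat v_G$. Each $\omega\in[0,1]^G$ defines a *formal derivative* with respect to $y$, by the chain rule and

$$Dv_i=\omega_iD\alpha_i+(1-\omega_i)D\beta_i .$$

We call $\omega$ *admissible at $y$* if it selects the smaller input at every gate whose two inputs, evaluated at $(y,\hat v(y))$, differ by at least $1/2$.

**Lemma 1.** (Sharing) Let $y\in\mathcal A^{J+1}$ and let $\omega$ be admissible at $y$. Then:

1. $|DP|\le2^{m+2}$.
2. If $i\ge1$ and $p_i\ge0.4$, then $D_{y_j}P=0$ for every $j\ge i$.
3. If $0\le j<J$, $p_1,\dots,p_j\le-0.4$ and $p_{j+1}\ge0.4$, then $P(y)=Z(q_j)$.

Substituting a circuit into $\Phi$ does not in general give a hinge function. We therefore make the gates into additional variables.

**Lemma 2.** (Gates as energy terms) Take a circuit with $G$ gates, a hinge function $\Phi(y,v)$ and a compact set $Y$. There is a hinge function $E(y,v)$ with at most $2G$ additional hinges that is strongly convex in $v$, uniformly in $y$. For each $y\in Y$, its minimizer $v^*=v^*(y)$ satisfies $|v^*-\hat v(y)|\le1/10$ and

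$$\nabla_yE(y,v^*)=\nabla_y\Phi(y,v^*)+(Dv)^T\nabla_v\Phi(y,v^*) \tag{7}$$

for some $\omega$ admissible at $y$.

Eq. (7) has no error term, so the zeros in Lemma 1 are preserved exactly.

**From energies to blocks.** Three reductions complete the construction. The first exploits the homogeneity of the ReLU: adding a multiple of $|w|^2$ to a homogeneous energy of degree two only rescales its trajectories.

**Lemma 3.** (Convexification) Suppose that a coordinate of a weighted gradient flow of a hinge function of size $s$ has at least $N$ sign changes. For every $\eta>0$, there is a strongly convex $f$ of the form (2), with $d\le n\le2s+4$ and condition number at most $1+\eta$, such that $a_1^Tw$ has at least $N$ sign changes along a gradient flow of $f$.

Call a solution of

$$\dot z=-UU^T\sigma(z),\qquad z\in\mathbb R^n, \tag{8}$$

for some real matrix $U$, a *$\sigma$-flow of width $n$*. If $U$ has rows $a_i^T$ and $w$ is a gradient flow of (2), then $z=Uw$ is a ReLU-flow.

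**Lemma 4.** (Change of activation) If $a_1^Tw$ has at least $N$ sign changes along a gradient flow of (2), then $z_1$ has at least $N$ sign changes along some $\tanh$-flow of width $3n+1$.

**Lemma 5.** (Discretization) Let $\sigma\in\{\mathrm{ReLU},\tanh\}$, and suppose that $z_1$ has at least $N$ sign changes along a $\sigma$-flow of width $n$. Then the conclusion of Theorem 1 holds for this $n$ and $\sigma$, with $N$ in place of $2^{cn^2}$.

## 5 Conclusions

We showed that the fully connected reprojection of NAIS-Net permits $2^{\Omega(n^2)}$ sign changes at width $n$ when the margin is small enough. Positive Jacobian eigenvalues and a convex energy therefore give far less control of the transient than linear theory suggests. The examples are worst cases. They do not contradict convergence, and they say nothing about typical trained weights.

We have not proved an upper bound. It remains to decide whether $2^{O(n^2)}$, or any function of the width alone, bounds the number of sign changes, and how much a prescribed margin reduces it.

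## References

[1] M. Ciccone, M. Gallieri, J. Masci, C. Osendorfer, and F. Gomez. NAIS-Net: Stable deep networks from non-autonomous differential equations. *NeurIPS*, 2018. arXiv:1804.07209.

[2] A counterexample to a conjecture on the global exponential stability of linear-threshold networks. arXiv:2612.10134, 2026.

[3] O. Bournez, J. Cohen, and A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.

[4] A. Haken and M. Luby. Steepest descent can take exponential time for symmetric connection networks. *Complex Systems*, 2, 1988.

[5] J. Šíma and P. Orponen. Exponential transients in continuous-time Liapunov systems. *Theoretical Computer Science*, 306, 2003.

[6] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3, 2012.

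[7] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

[8] C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 22, 2021. arXiv:1908.01089.

[9] A. Daniilidis, O. Ley, and S. Sabourau. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. *Journal de Mathématiques Pures et Appliquées*, 94, 2010.

[10] M. K. Çamlibel, J.-S. Pang, and J. Shen. Conewise linear systems: Non-Zenoness and observability. *SIAM Journal on Control and Optimization*, 45, 2006.

[11] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[12] O. L. Mangasarian and M. V. Solodov. Nonlinear complementarity as unconstrained and constrained minimization. *Mathematical Programming*, 62, 1993.

[13] H. K. Khalil. *Nonlinear Systems*, third edition. Prentice Hall, 2002.

---

# Supplementary Material

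## A Basic Tools

### A.1 Approximation and Persistence

The function $V$ in Eq. (3) is obtained as follows. Extend $V_0$ smoothly from $\mathcal A$ to the plane, and approximate it in $C^1(\mathcal A)$ by a polynomial. Every polynomial is a finite sum of univariate polynomials of linear forms. Approximate the derivative of each univariate polynomial by a piecewise linear interpolant, and integrate. The resulting quadratic splines are hinge functions.

We will repeatedly use the following *persistence* property. Suppose that a linear functional has at least $N$ sign changes on $[0,T]$ along a solution of a locally Lipschitz differential equation. Perturb the vector field by a sufficiently small amount, uniformly on a neighbourhood of the trajectory. By Grönwall's inequality, the solution with the same initial value stays uniformly close on $[0,T]$. Hence the functional still has at least $N$ sign changes.

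### A.2 Fast Variables

**Lemma 6.** (Fast variables) Let $E(y,v)$ have a locally Lipschitz gradient. Assume that it is strongly convex in $v$, uniformly on each bounded set, and that it has a locally bounded minimizer $v^*(y)$. Let $y(t)$ solve

$$M\dot y=-\nabla_yE(y,v^*(y)),\qquad 0\le t\le T. \tag{9}$$

Let $(y_\mu,v_\mu)$ solve $M\dot y=-\nabla_yE$, $\mu\dot v=-\nabla_vE$, starting from $(y(0),v^*(y(0)))$. Then $y_\mu\to y$ uniformly on $[0,T]$ as $\mu\downarrow0$.

*Proof.* On a bounded set, let $\lambda>0$ be a convexity modulus and $C$ a Lipschitz constant for the gradient. Then

$$\lambda|v^*(y)-v^*(y')|\le|\nabla_vE(y,v^*(y'))|\le C|y-y'|,$$

so $v^*$ is locally Lipschitz.

Put $\Delta=|v_\mu-v^*(y_\mu)|$. As long as $|y_\mu-y|\le1$ and $\Delta\le1$, the speed $|\dot y_\mu|$ is bounded independently of $\mu$. Strong convexity then gives $\dot\Delta\le-\lambda\Delta/\mu+C'$ almost everywhere, and so $\Delta=O(\mu)$. Thus $y_\mu$ solves Eq. (9) up to an error $O(\mu)$, and Grönwall's inequality gives $|y_\mu-y|=O(\mu)$. For small $\mu$, neither provisional bound can fail before time $T$. ∎

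## B Proofs for the Rotor Chain

### B.1 Proof of Lemma 1

By downward induction, $|g_j|\le1.01$. Indeed, one of $\pm4p_j$ is non-negative, so

$$\min(g_j,q_{j-1},0)\le g_{j-1}\le\max(g_j,q_{j-1}).$$

1. The formal derivative $Dg_{j-1}$ is a convex combination of $Dg_j$, $Dq_{j-1}$ and $\pm4Dp_j$. Hence $|Dg_0|\le4$. Each of the $m$ tent maps multiplies this bound by at most two.

2. Suppose that $p_i\ge0.4$. Then $4p_i-q_{i-1}\ge0.59$ and $q_{i-1}-\min(g_i,-4p_i)\ge0.59$. It follows that $g_{i-1}=q_{i-1}$ and, by admissibility, $Dg_{i-1}=Dq_{i-1}$. The remaining gates use only $g_{i-1}$ and $y_0,\dots,y_{i-1}$. Therefore $DP$ has no component along $y_i,\dots,y_J$.

3. If $p_i\le-0.4$, the first minimum in Eq. (4) equals $g_i$ and the second is at most $-1.6$. Hence $g_{i-1}=g_i$. This gives $g_0=g_j$, and the argument for part 2 gives $g_j=q_j$. ∎

### B.2 Proof of Lemma 2

We use the implicit Lagrangian [12] with parameter two:

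$$\psi(a,b)=ab+\tfrac14\big[(a-2b)_+^2+(b-2a)_+^2-a^2-b^2\big].$$

It is $C^1$ and is quadratic on each of four sectors.

| Sector | $(\psi_a,\psi_b)$ | $S=\psi_a+\psi_b$ |
|---|---|---|
| $a\le2b,\ b\le2a$ (so $a,b\ge0$) | $(b-a/2,\ a-b/2)$ | $(a+b)/2$ |
| $a\ge2b,\ b\le2a$ (so $b\le a$) | $(0,\ 3b/2)$ | $3b/2$ |
| $a\le2b,\ b\ge2a$ (so $a\le b$) | $(3a/2,\ 0)$ | $3a/2$ |
| $a\ge2b,\ b\ge2a$ (so $a,b\le0$) | $(2a-b,\ 2b-a)$ | $a+b$ |

The table gives the following properties.

- (P1) $\nabla\psi=0$ whenever $\min(a,b)=0$.
- (P2) $\psi_a\psi_b\ge0$ everywhere.
- (P3) If $a-b>2|S|$, then $\psi_a=0$. If $b-a>2|S|$, then $\psi_b=0$.
- (P4) On every sector, the second derivative in direction $(1,1)$ is at least one.

Define

$$E=\Phi+K\Pi,\qquad \Pi=\sum_{i=1}^G\Lambda^{G-i}\psi(\alpha_i-v_i,\beta_i-v_i).$$

This adds $2G$ hinges. We choose $\Lambda$ first, and then $K$.

**Convexity.** Fix $y$ and move $v$ along a line with direction $\dot v$. The inputs $\alpha_i,\beta_i$ involve only earlier gates. By (P4) and Young's inequality, the second derivative of the $i$-th copy of $\psi$ is, almost everywhere, at least

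$$\tfrac12\dot v_i^2-C\sum_{l<i}\dot v_l^2,$$

where $C\ge1$ depends only on the circuit. Take $\Lambda=4C+1$. In the weighted sum, the coefficient of $\dot v_l^2$ is at least

$$\Lambda^{G-l}\Big(\frac12-\frac C{\Lambda-1}\Big)\ge\frac14 .$$

Since $\nabla\Phi$ is globally Lipschitz, $E$ is $(K/8)$-strongly convex in $v$ for large $K$.

**Accuracy.** By (P1), $\nabla\Pi(y,\hat v(y))=0$. Consequently,

$$|v^*(y)-\hat v(y)|\le\frac8K\,|\nabla_v\Phi(y,\hat v(y))|,$$

which tends to zero uniformly on $Y$. Let $S_i$ be the value of $S$ for gate $i$ at $(y,v^*)$. By (P1) and continuity, $S_i\to0$ uniformly on $Y$ as well.

**Gradient.** By (P2), at gate $i$ we can write $(\psi_a,\psi_b)=S_i(\omega_i,1-\omega_i)$ with $\omega_i\in[0,1]$. The choice is free if $S_i=0$. For large $K$, an input gap of at least $1/2$ at $\hat v$ keeps its sign at $v^*$ and exceeds $2|S_i|$ there. Hence (P3) allows us to take $\omega$ admissible.

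Given a direction $\dot y$, put $\dot v=(Dv)\dot y$. In direction $(\dot y,\dot v)$, the derivative of the $i$-th copy of $\psi$ is

$$S_i\big(\omega_i\dot\alpha_i+(1-\omega_i)\dot\beta_i-\dot v_i\big)=0 .$$

Thus $E$ and $\Phi$ have the same derivative in this direction. Since $\nabla_vE(y,v^*)=0$, this is Eq. (7). ∎

### B.3 Proof of Theorem 3

Set

$$L=\max_{\mathcal A}|\nabla V_0|+4\kappa+1,\qquad \Gamma=2^m\max(160\kappa,\,32L).$$

Apply Lemma 2 to the energy (6), with $v_G$ in place of $P$ and $Y=\mathcal A^{J+1}$. The resulting $E$ has size $O(J+m)$. By Lemma 6, it suffices to find the sign changes in the reduced flow (9), where both coordinates of rotor $j$ have time constant $\Gamma^{-2j}$. Start every rotor at $r=1$, $\theta=\pi-1/2$.

**Step 1: the equation of one rotor.** For $y\in Y$, put

$$\tilde P=v_G^*(y),\qquad \varphi_0=0,\qquad \varphi_i=2\kappa(\tilde P+2p_i-2)_+\quad(i\ge1).$$

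We have $|\tilde P-P(y)|\le0.1$, and so $\tilde P\le1.1$. Hence

$$0\le\varphi_i\le4\kappa,\qquad \varphi_i=0\ \text{ whenever }p_i\le0.4 . \tag{10}$$

By Eq. (7),

$$\Gamma^{-j}\dot y_j=-\nabla V(y_j)-(\varphi_j,0)-\frac12\sum_{i=1}^J\Gamma^{j-i}\varphi_i\,D_{y_j}P .$$

Every summand with $i\le j$ vanishes. Indeed, either $\varphi_i=0$, or $p_i\ge0.4$ and part 2 of Lemma 1 applies. By part 1, the remaining summands contribute a vector of norm at most

$$\tfrac12\cdot\frac2\Gamma\cdot4\kappa\cdot2^{m+2}\le\frac1{10}.$$

Together with Eq. (3), this gives

$$\Gamma^{-j}\dot y_j=-\nabla V_0(y_j)-(\varphi_j,0)+e_j,\qquad |e_j|\le\tfrac15. \tag{11}$$

On the boundary of $\mathcal A$, the radial restoring force of $V_0$ has magnitude $4\kappa+1$, which exceeds $\varphi_j+|e_j|$. The flow therefore stays in $Y$ for all $t\ge0$, and

$$|\dot y_j|\le L\Gamma^j. \tag{12}$$

**Step 2: angular motion.** The tangential part of Eq. (11) gives

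$$\Gamma^{-j}r_j\dot\theta_j\ge-\frac{W'(\theta_j)}{r_j}+\varphi_j\sin\theta_j-\frac15. \tag{13}$$

We claim that $\dot\theta_j\ge\Gamma^j/2$ in each of the following cases, with angles read modulo $2\pi$.

- (a) $\theta_j\in[0,0.1]\cup[0.5,3\pi/2]$.
- (b) $\varphi_j=0$ and $\theta_j\notin(0.1,0.5)$.
- (c) $j\ge1$, $\tilde P\ge1/2$ and $\theta_j\in[0.1,0.5]$.

In cases (a) and (b), we have $W'=-1$ and $\varphi_j\sin\theta_j\ge0$. For angles in $[\pi,3\pi/2]$, the latter follows from Eq. (10). The right side of Eq. (13) is then at least $0.79$.

In case (c), $p_j\ge0.99\cos(0.5)>0.86$. Hence $\varphi_j\ge0.4\kappa$ and

$$\varphi_j\sin\theta_j\ge\kappa/30=2\max|W'|+1 .$$

The right side of Eq. (13) is at least $0.8$. Since $r_j\le1.01$, the claim follows.

**Step 3: nested passes.** A *$j$-pass* is a closed time interval with two properties: $\theta_j$ increases across one copy of the arc $[\pi-1/2,\pi+1/2]$, and $p_1,\dots,p_j\le-0.4$ throughout. On this arc $p_j<-0.86$, and $q_j$ goes from above $0.47$ to below $-0.47$. By (a), there is a $0$-pass.

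We show that, for $j<J$, every $j$-pass contains $2^{m-3}$ disjoint $(j+1)$-passes. Call a time in the $j$-pass *low* if $Z(q_j)\le-0.6$, and *high* if $Z(q_j)\ge0.6$.

At a low time, $\varphi_{j+1}=0$. This follows from Eq. (10) if $p_{j+1}\le0.4$. Otherwise, part 3 of Lemma 1 gives $\tilde P\le-1/2$, and $p_{j+1}\le1.01$. Thus (b) applies whenever $\theta_{j+1}\notin(0.1,0.5)$.

At a high time, $\dot\theta_{j+1}\ge\Gamma^{j+1}/2$ whenever $\theta_{j+1}\in[0,3\pi/2]$. Outside $[0.1,0.5]$ this is (a). Inside that arc $p_{j+1}>0.4$, so part 3 of Lemma 1 gives $\tilde P\ge1/2$, and (c) applies.

For $l=0,\dots,2^{m-2}$, let $t_l$ be the first time in the $j$-pass at which

$$q_j=\tfrac14-l\,2^{1-m}.$$

These times increase with $l$. Since $m\ge4$, we have $Z(q_j(t_l))=(-1)^{l+1}$. Put

$$\tau=\frac{0.4}{2^mL\Gamma^j}.$$

By Eq. (12), $Z(q_j)$ changes by at most $0.4$ in time $\tau$. For $l<2^{m-2}$, the interval $[t_l,t_l+\tau]$ therefore ends before $t_{l+1}$. It is low for even $l$ and high for odd $l$. Moreover,

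$$\tau\,\Gamma^{j+1}/2\ge6.4>2\pi. \tag{14}$$

Fix an even $l<2^{m-2}$. During $[t_l,t_l+\tau]$, rotor $j+1$ must visit the arc $[0.1,0.5]$. Otherwise, (b) and Eq. (14) would make it complete a full turn while avoiding this arc. Choose the lift of its angle that lies in $[0.1,0.5]$ at this visit. By (a), the angle never falls below $0.1$ afterwards.

The angle reaches $3\pi/2$ by time $t_{l+1}+\tau$. Otherwise, it would remain in $[0.1,3\pi/2]$ throughout a high interval of length $\tau$, contradicting Eq. (14). On the way, it crosses $[\pi-1/2,\pi+1/2]$, monotonically by (a). This is a $(j+1)$-pass contained in $(t_l,t_{l+2})$. There are $2^{m-3}$ choices of $l$, as required.

By induction, there are $2^{(m-3)J}$ disjoint $J$-passes within the $0$-pass. The coordinate $q_J$ changes sign in each of them. ∎

## C Proofs for the Reduction to NAIS-Net

### C.1 Proof of Lemma 3

Let the function have $D$ variables and $H$ hinges, and let its first coordinate be the oscillating one. The identity

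$$t^2=t_+^2+(-t)_+^2 \tag{15}$$

lets us make every hinge coefficient non-negative by changing the quadratic part.

Introduce a new variable $\xi_0$, and make the function positively homogeneous of degree two. To do so, multiply the constant in each hinge by $\xi_0$. In the quadratic part, multiply the linear terms by $\xi_0$ and the constant term by $\xi_0^2$.

Start at $\xi_0=1$, and give this variable time constant $1/\gamma$. The vector field depends continuously on $\gamma$, and $\gamma=0$ recovers the original flow. By persistence, some $\gamma>0$ retains the $N$ sign changes.

Next, multiply each variable by the square root of its time constant. We obtain an ordinary gradient flow $w(t)$, in dimension $d=D+1$, of

$$\hat E(w)=\tfrac12w^TSw+\tfrac12\sum_{i=1}^H(\hat a_i^Tw)_+^2,$$

where $S$ is symmetric. The coordinate $w_1$ has at least $N$ sign changes.

Let $f=\hat E+\lambda|w|^2/2$. Since $\nabla\hat E$ is positively homogeneous of degree one,

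$$\frac{d}{dt}\big(e^{-\lambda t}w(t)\big)=-\nabla f\big(e^{-\lambda t}w(t)\big).$$

This gradient flow of $f$ has the same signs as $w$. If $C$ is a Lipschitz constant for $\nabla\hat E$ and $\lambda>C$, then $f$ is strongly convex with condition number at most $(\lambda+C)/(\lambda-C)$. This is at most $1+\eta$ for large $\lambda$.

For large $\lambda$, we can also write

$$w^T(S+\lambda I)w=w_1^2+\sum_{l=1}^d(c_l^Tw)^2 .$$

By Eq. (15), $f$ has the form (2) with $H+2d+2\le2s+4$ terms. We list $(w_1)_+^2$ first. ∎

### C.2 Proof of Lemma 4

Write $\chi=\log\cosh$, so that $\chi'=\tanh$. For $\delta,\nu>0$, define

$$\mathcal E(t,v)=\delta^{-2}\big[\chi(\delta(t-v))+\chi(\nu(v-\delta))+\nu v\big].$$

Its second derivative in $v$ is positive. Its first derivative in $v$ has a negative limit at $-\infty$ and a positive limit at $+\infty$. Thus it has a unique minimizer $v^*(t)$, which is smooth in $t$. With $F(t)=\partial_t\mathcal E(t,v^*(t))$, stationarity reads

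$$F(t)=\delta^{-1}\tanh\big(\delta(t-v^*)\big)=\delta^{-2}\nu\big[1+\tanh(\nu(v^*-\delta))\big]. \tag{16}$$

Fix $\delta$ and let $\nu\to\infty$. The last expression in Eq. (16) is positive, so $v^*<t$. The middle expression is less than $1/\delta$, so $v^*<\delta$ once $\nu>\delta$.

Now fix $\gamma>0$ and suppose that $v^*\le\min(t,\delta)-\gamma$. The middle expression is then at least $\delta^{-1}\tanh(\delta\gamma)$, while the last is at most $2\delta^{-2}\nu e^{-2\nu\gamma}$. This is impossible for large $\nu$. Hence $v^*(t)\to\min(t,\delta)$ uniformly, and

$$F(t)\to\delta^{-1}\tanh\big(\delta(t-\delta)_+\big).$$

As $\delta\to0$, the right side tends to $t_+$ uniformly on compact sets.

By persistence, we can therefore fix $\delta$ and $\nu$ so that $a_1^Tw$ has at least $N$ sign changes along a solution of

$$\dot w=-\sum_{i=1}^na_iF(a_i^Tw).$$

By Lemma 6, the same holds along a weighted gradient flow of $\sum_i\mathcal E(a_i^Tw,v_i)$. Fix its time constants.

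We make two more changes to this energy. Replace each linear term $\nu v_i$ by $\chi(\nu v_i+C)$, and add the term $\delta^{-2}\chi(\gamma a_1^Tw)$. As $C\to\infty$ and $\gamma\downarrow0$, the change in the gradient tends to zero uniformly on compact sets. The sign changes therefore survive for some finite $C$ and some $\gamma>0$.

The energy is now $\delta^{-2}$ times a sum of $3n+1$ terms of the form $\chi(\text{affine})$. Rescaling the variables removes the time constants, and rescaling time removes $\delta^{-2}$. The flow becomes

$$\dot\xi=-U^T\tanh(U\xi+\bar z).$$

Thus $z=U\xi+\bar z$ solves Eq. (8). One of its coordinates is $\gamma a_1^Tw$, and we list it first. ∎

### C.3 Proof of Lemma 5

Let $\zeta(t)$, $0\le t\le T$, be the given flow. For small $\alpha>0$, set

$$R=(\alpha UU^T)^{1/2},\qquad u=\zeta(0),\qquad \epsilon_0=\alpha^2 .$$

Once $\alpha\|UU^T\|_F<1-2\alpha^2$, the block is certified for all $h\in(0,1]$ and $\epsilon\in(0,\epsilon_0]$. Eq. (1) gives $z(0)=\zeta(0)$ and

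$$z(k+1)=z(k)-h\alpha\Big(UU^T+\frac\epsilon\alpha I\Big)\sigma(z(k)).$$

This is Euler's method for Eq. (8), with step $h\alpha\le\alpha$ and with the matrix perturbed by at most $\alpha$ in operator norm. Since $\sigma$ is Lipschitz, the discrete Grönwall inequality gives

$$\max_{kh\alpha\le T}|z(k)-\zeta(kh\alpha)|=O(\alpha),$$

uniformly in $h$ and $\epsilon$. The grid has mesh at most $\alpha$. For small $\alpha$, all $N+1$ strict signs therefore occur, in order, in the sequence $z_1(k)$. ∎

### C.4 Proof of Theorems 1 and 2

Apply Theorem 3 with $m=J+3$. This gives at least $2^{J^2}$ sign changes with a hinge function of size $O(J)$. Lemma 3 gives a function of the form (2), and hence a ReLU-flow, with this many sign changes. Lemma 4 gives a $\tanh$-flow with this many as well. Both widths are at most $C_1J$, for an absolute constant $C_1$.

For $n\ge2C_1$, take $J=\lfloor n/C_1\rfloor\ge n/(2C_1)$. Pad to exactly $n$ terms or neurons by adding zero vectors $a_i$, or zero rows of $U$. Theorem 2 follows with $c=1/(4C_1^2)$, and Lemma 5 gives Theorem 1. ∎

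## D Proof of Proposition 1

1. The eigenvalues of $-A$ lie in $[\epsilon,1-\epsilon]$, so the symmetric matrix $I+hA$ has positive eigenvalues $\lambda_1,\dots,\lambda_n$. Since $z(k)=(I+hA)^kz(0)$, each coordinate has the form $\sum_lc_l\lambda_l^k$. As a function of real $k$, such a sum either vanishes identically or has at most $n-1$ zeros. This follows by dividing by one exponential, differentiating, and applying Rolle's theorem inductively.

2. At each time, $z(t)_+=Dz(t)$ for one of the $2^n$ diagonal matrices $D$ with entries in $\{0,1\}$. We have $\det(I+tQD)=\det(I+tDQD)>0$. By Cramer's rule,

   $$z_i(t)=\frac{\pi_D(t)}{\det(I+tQD)},$$

   where $\pi_D$ is a polynomial of degree at most $n-1$. Between two times at which $z_i$ has opposite signs, let $t^*$ be its first zero. Some $D$ occurs along a sequence of times increasing to $t^*$. For this $D$, the polynomial $\pi_D$ is not identically zero, and $\pi_D(t^*)=0$ by continuity. Distinct sign changes give distinct times $t^*$, and the non-zero polynomials have at most $(n-1)2^n$ roots in total. ∎
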